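\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\df}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An Area Criterion for the Null Controllability of a Class of Degenerate Parabolic Equations in the Plane}
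\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t\varphi-\Div(A\nabla\varphi)=\mathbf 1_\omega f$, with $A=\diag(y^\beta,y^\alpha)$ and $\alpha,\beta\ge0$, on a smooth bounded domain $\Omega$ of the upper half-plane that touches the line $y=0$. A Dirichlet condition is imposed off this line and a conormal Neumann condition on it. Let $m\le\infty$ be the largest order of contact of the boundary with the line. If $\alpha+\beta<2+2/m$, we prove null controllability in every time from every set $\omega$ of positive measure. Suppose also that the boundary is analytic near a contact point of order $m$ and that $\omega$ stays away from the line. Then this condition is necessary for null controllability in every time, and it says exactly that $\Omega$ has finite area in the metric $A^{-1}$. On a disc tangent to the line, the critical exponent for normal degeneracy is therefore $3$ rather than $2$, and that of the Grushin operator is $3/2$ rather than $1$.
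\end{abstract}

\section{Introduction}\label{S1}

The heat equation on a smooth bounded domain is null controllable in any time from any open set \cite{FI,LR}, and even from any set of positive measure \cite{AEWZ}. If the diffusion vanishes on a curve that the control does not reach, this property survives only below a critical exponent. For $\partial_y(y^\alpha\partial_y)$, and for planar operators that degenerate in the normal direction only, the critical value is $\alpha=2$ \cite{CMV1,CMV2}. For the Grushin operator $y^{2\gamma}\partial_x^2+\partial_y^2$ on a rectangle it is $\gamma=1$ \cite{BCG,Koenig}. For isotropic degeneracy it is $\alpha=1$: see \cite{YGSZ2} for $\Div(y^\alpha\nabla)$ on a square, and \cite{LW} for sharp spectral inequalities when the diffusion vanishes on a whole side or on the whole boundary. In these works the domain is a product or a collar near the degenerate set.

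Following the shape design approach of Yang and Guo \cite{YG}, Yang, Gu, Shokor and Zhou \cite{YGSZ} recently treated mixed boundary conditions without a product structure. They proved boundary observability for the matrix $\diag(1,y^\alpha)$, $1\le\alpha<2$, on convex $C^3$ domains with a flat side on $y=0$. In their setting the shape of the domain can be varied while the operator is kept fixed. This raises the question of whether the critical exponents belong to the operator or depend on the shape as well.

We answer this question for the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(A\nabla\varphi)=\mathbf 1_\omega f,&\text{in }\Omega\times(0,T),\\
\varphi=0,&\text{on }\Gamma\times(0,T),\\
A\nabla\varphi\cdot\nu=0,&\text{on }\Gamma_0\times(0,T),\\
\varphi(0)=\varphi^0,&\text{in }\Omega,
\end{cases}
\end{equation}
where $A=\diag(y^\beta,y^\alpha)$ with $\alpha,\beta\ge0$. The set $\Omega\subset\{(x,y)\in\R^2\colon y>0\}$ is a bounded connected domain with $C^\infty$ boundary and outward normal $\nu$, and
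\[
\Gamma_0=\partial\Omega\cap\{y=0\}\ne\emptyset,\qquad \Gamma=\partial\Omega\setminus\Gamma_0 .
\]
No convexity is assumed. The control set $\omega\subset\Omega$ is measurable, with $|\omega|>0$. We call \eqref{eq} null controllable in time $T$ if for every $\varphi^0\in L^2(\Omega)$ some $f\in L^2(\omega\times(0,T))$ gives $\varphi(T)=0$.

Near a point $(x_0,0)\in\Gamma_0$ we have $\Omega=\{y>h(x)\}$ with $h\ge0$ smooth. The \emph{order} of this contact point is the order of vanishing of $h$ at $x_0$. We denote by $m\in\{2,4,\dots,\infty\}$ the largest order and put $1/\infty=0$. We prove that \eqref{eq} is null controllable in every time, from every $\omega$, if
\begin{equation}\label{sub}
\alpha+\beta<2+\frac2m .
\end{equation}
For the converse we assume
\begin{enumerate}
\item[(H)] $h$ is real analytic near some contact point of order $m$, and $\omega\subset\{y>y_\omega\}$ for some $y_\omega>0$.
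\end{enumerate}
For $m=\infty$, the first part of (H) means that $\Gamma_0$ contains a segment, as in \cite{YGSZ}. Under (H) we obtain
\begin{equation}\label{area}
\text{\eqref{eq} is null controllable in every time}\iff\int_\Omega\frac{\df x\df y}{\sqrt{\det A}}<\infty\iff\eqref{sub}.
\end{equation}
The integral is the area of $\Omega$ in the Riemannian metric $A^{-1}$. When it is infinite, and still under (H), null controllability fails in every time, except possibly when $\alpha+\beta=2+2/m$ and $\alpha<2$. In that case we prove failure for small times only.

The three classical exponents are thus given by a single criterion, and all three change with the shape. The ranges given by \eqref{area} are as follows.
\begin{center}
\begin{tabular}{c|c|c}
operator & flat side ($m=\infty$) & tangent disc ($m=2$)\\ \hline
$\partial_x^2+\partial_y(y^\alpha\partial_y)$ & $\alpha<2$ & $\alpha<3$\\
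$\Div(y^\alpha\nabla)$ & $\alpha<1$ & $\alpha<3/2$\\
$y^{2\gamma}\partial_x^2+\partial_y^2$ & $\gamma<1$ & $\gamma<3/2$
\end{tabular}
\end{center}
In particular, the operator of \cite{YGSZ} is null controllable on the disc for $2\le\alpha<3$, although the contact point is then at infinite distance in the metric $A^{-1}$. We are not aware of an earlier result in which the critical exponent depends on the order of contact.

For the positive result we use the Lebeau--Robbiano strategy \cite{LR}. We place a sum of eigenfunctions in an infinite vector that satisfies one elliptic differential inequality in two variables. We then map a neighborhood of each contact point conformally onto a half-strip, where the potential in this inequality becomes a multiple of the area density. The main step is a unique continuation estimate on the strip whose exponent is sublinear in the size of the potential. Its convex weights with half-integer slopes go back to \cite{JK,KT}. We also use a Carleman weight depending on $y$ alone, which has a favorable sign on the lower boundary, as in \cite{YGSZ}. Cutting off a layer whose thickness depends on the frequency is done as in \cite{LW}.

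For the negative result with $\alpha<2$, separation of variables is not available. We replace it by a local complex distortion, a method from the theory of resonances \cite{AC,Hunziker}. For $\alpha\ge2$ we use Gaussian decay, as Miller \cite{Miller05} did for shrinking rods, and at the threshold a ground state comparison in the spirit of \cite{DS}.

Section \ref{S2} sets up the function spaces and the conformal coordinates. Section \ref{S3} contains the estimate on the strip. We prove observability under \eqref{sub} in Section \ref{S4} and its failure in Section \ref{S5}. Two auxiliary lemmas are proved in Section \ref{S6}.

Our principal results are Theorems \ref{T-spec}, \ref{T-pos}, \ref{T-neg} and \ref{T-area}.

\section{Preliminaries}\label{S2}

We first fix notation. Positive constants $c,C$ may depend on $\Omega,\omega,\alpha,\beta$, and $f\asymp g$ means $cg\le f\le Cg$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Sets such as $\{y<\delta\}$ are understood as subsets of $\Omega$. Put
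\begin{equation}\label{par}
\kappa=1+\frac{\beta-\alpha}2,\qquad
\eta_n=1+\frac1n-\frac{\alpha+\beta}2=\frac1n+\kappa-\beta=2-\alpha+\frac1n-\kappa .
\end{equation}
Condition \eqref{sub} reads $\eta_m>0$, and it implies $\eta_n>0$ for all $n\le m$.

Since $\nu=(0,-1)$ on $\Gamma_0$, we can fix $y_0\in(0,1)$ such that $\nu_2<0$ on $\partial\Omega\cap\{y\le y_0\}$. If $m<\infty$, the set $\Gamma_0$ is finite. We then take $y_0$ so small that $\{y<y_0\}$ is a disjoint union of \emph{caps}, one for each contact point. After a translation in $x$, a cap of order $n$ has the form
\begin{equation}\label{cap}
\cO=\{\psi(-y^{1/n})<x<\psi(y^{1/n}),\ 0<y<y_0\},
\end{equation}
where $\psi$ is the inverse of $x\mapsto x(h(x)/x^n)^{1/n}$. Thus $\psi$ is smooth, $\psi(0)=0$ and $\psi'\asymp1$.

\subsection{Weighted Sobolev spaces}\label{S2.1}

Define
\[
\fa(u,v)=\int_\Omega\big(y^\beta\partial_xu\,\partial_x\bar v+y^\alpha\partial_yu\,\partial_y\bar v\big)\df x\df y,\qquad \fa(u)=\fa(u,u).
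\]
As in \cite{YGSZ}, let $C^\infty_\Gamma(\overline\Omega)$ consist of the smooth functions vanishing near $\overline\Gamma$, and let $H^1_\Gamma(\Omega;A)$ be its completion for the norm $(\|u\|^2+\fa(u))^{1/2}$. Let $\cA\ge0$ be the self-adjoint operator associated with $\fa$ on this space. Problem \eqref{eq} means $\varphi'+\cA\varphi=\mathbf 1_\omega f$. By duality, it is null controllable in time $T$ if and only if
\begin{equation}\label{obs}
\|e^{-T\cA}u\|^2\le C_T\int_0^T\|e^{-t\cA}u\|_{L^2(\omega)}^2\df t\quad\text{for all }u\in L^2(\Omega).
\end{equation}
We write $E_\lambda$ for the range of the spectral projection $\mathbf 1_{[0,\lambda]}(\cA)$.

\begin{lemma}\label{L-hardy}
Let $u\in H^1_\Gamma(\Omega;A)$.

{\rm(i)} If $\alpha<2$ and $0<\delta\le\ell$, then $\|u\|^2_{L^2(y<\delta)}\le2\delta\ell^{-1}\|u\|^2+C\ell^{2-\alpha}\fa(u)$.

{\rm(ii)} If $\cO$ is a cap of order $n$ and $\beta<2/n$, then $\|u\|^2_{L^2(\cO\cap\{y<\delta\})}\le C\delta^{2/n-\beta}\fa(u)$.
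\end{lemma}

\begin{proof}
Take $u\in C^\infty_\Gamma(\overline\Omega)$ and extend it by zero to the upper half-plane. For (i) we argue as in \cite[Lemma 2.1]{LW}. If $y<\delta$ and $\ell<y'<2\ell$, then
\[
|u(x,y)|^2\le2|u(x,y')|^2+2\int_y^{2\ell}t^{-\alpha}\df t\int_0^\infty t^\alpha|\partial_yu(x,t)|^2\df t .
\]
Average in $y'$, integrate in $x$ and $y$, and use $\int_0^{2\ell}\int_y^{2\ell}t^{-\alpha}\df t\df y=(2\ell)^{2-\alpha}/(2-\alpha)$. Part (ii) follows from the Poincar\'e inequality on the horizontal sections of $\cO$, whose length is at most $Cy^{1/n}$.
\end{proof}

\subsection{Conformal coordinates}\label{S2.2}

Let $Y=y^\kappa/\kappa$ if $\kappa\neq0$ and $Y=\log y$ if $\kappa=0$, and put $z=x+iY$. We identify sets and functions with their images in the $z$-plane. Since $\partial_y=y^{\kappa-1}\partial_Y$, we have
\[
-\cA=y^\beta\big(\partial_x^2+y^{-(\alpha+\beta)/2}\partial_Y\,y^{(\alpha+\beta)/2}\partial_Y\big).
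\]
Hence the function $v=y^{(\alpha+\beta)/4}u$ satisfies
\begin{equation}\label{liou}
\Delta_zv=y^{-\beta}\big(c_0y^{\alpha-2}v-y^{(\alpha+\beta)/4}\cA u\big),\qquad
|u|^2\df x\df y=y^{-\beta}|v|^2\df x\df Y,
\end{equation}
where $c_0=\frac{\alpha+\beta}4\big(\frac{\alpha+\beta}4-\kappa\big)\in\R$.

In the variable $z$, a cap $\cO$ is a Jordan domain of the Riemann sphere. Its contact point is $z=0$ if $\kappa>0$ and $z=\infty$ otherwise. Let
\[
F\colon S=\{\zeta=s+i\theta\colon s>0,\ 0<\theta<\pi\}\longrightarrow\cO
\]
be the conformal map that sends the two corners of $S$ to the two upper corners of $\cO$, and $s=+\infty$ to the contact point. By the theorems of Carath\'eodory and Kellogg--Warschawski \cite[Chapters 2 and 3]{Pom}, $F$ extends to a homeomorphism of the closures, which is smooth with $F'\ne0$ for $0<s<\infty$, $0\le\theta\le\pi$. We use $(s,\theta)$ as coordinates on $\cO$ and set $\rho=y^{-\beta}|F'|^2$. Then \eqref{liou} becomes
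\begin{equation}\label{strip}
\Delta_\zeta v=\rho\,\big(c_0y^{\alpha-2}v-y^{(\alpha+\beta)/4}\cA u\big),\qquad |u|^2\df x\df y=\rho|v|^2\df s\df\theta .
\end{equation}
The function $\rho$ is the area density, because $\rho\df s\df\theta=(\det A)^{-1/2}\df x\df y$.

We call a cap of order $n$ \emph{narrow} if $n\kappa\le1$, and \emph{wide} if $n\kappa>1$.

\begin{lemma}\label{L-map}
The following estimates hold for $s\ge1$ and $0\le\theta\le\pi$.

{\rm(i)} In a narrow cap, let $d=1/n-\kappa\ge0$. There is a function $r(s)$, decreasing to $0$, such that
\[
-r'\asymp r^{1+d},\qquad y\asymp r(s),\qquad \rho\asymp r(s)^{2/n-\beta}=r(s)^{d+\eta_n}.
\]

{\rm(ii)} In a wide cap, $|z|\asymp|F'|\asymp e^{-s}$ and $Y\ge c\max\{e^{-n\kappa s},\,e^{-s}\sin\theta\}$.
\end{lemma}

The proof is given in Section \ref{S6}.

\begin{corollary}\label{C-rho}
In a cap of order $n$ with $2\le\alpha+\beta<2+2/n$, there are $p\in(1,2]$ and $\gamma_0>0$ such that
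\[
\|\rho(s,\cdot)\|_{L^p(0,\pi)}\le Cs^{-1-\gamma_0}\quad\text{for }s\ge1 .
\]
\end{corollary}

\begin{proof}
Let the cap be narrow. If $d>0$, then $r\asymp s^{-1/d}$ and $\rho\asymp s^{-1-\eta_n/d}$. If $d=0$, then $r$ and $\rho$ decay exponentially.

Let the cap be wide, and put $a=\beta/\kappa$. Then $y^{-\beta}=(\kappa Y)^{-a}$, and $a\ge1$ because $\alpha+\beta\ge2$. For $0<b<1$, Lemma \ref{L-map}(ii) gives
\[
\rho\le Ce^{-2s}(e^{-s}\sin\theta)^{-b}(e^{-n\kappa s})^{b-a}=Ce^{-[2-b-n\kappa(a-b)]s}(\sin\theta)^{-b}.
\]
The bracket tends to $n\eta_n>0$ as $b\to1$. Choose $b$ so that it is positive, and then $p\in(1,2]$ with $pb<1$.
\end{proof}

\subsection{An estimate away from the degenerate line}\label{S2.3}

\begin{lemma}\label{L-bulk}
For each $y_1>0$ there are $C>0$ and $\vartheta\in(0,1)$ such that
\[
\|\cA^ju\|_{L^2(y>y_1)}\le(2j+1)!\,e^{C\sqrt\lambda}\,\|u\|_{L^2(\omega)}^\vartheta
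\]
for all integers $j\ge0$, all $\lambda\ge1$ and all $u\in E_\lambda$ with $\|u\|=1$.
\end{lemma}

This follows from classical results on uniformly elliptic equations, as we show in Section \ref{S6}.

\section{Unique continuation in a strip}\label{S3}

Throughout this section, $v$ is a $C^2$ function on a closed rectangle $I\times[0,\pi]$, with values in a real Hilbert space, such that
\begin{equation}\label{ineq}
v(s,0)=v(s,\pi)=0,\qquad|\Delta v|\le W|v|
\end{equation}
for some function $W\ge0$. We fix $p\in(1,2]$ and write
\[
M(s)=\max_{0\le\theta\le\pi}|v(s,\theta)|,\qquad b=\frac{p-1}{2p}.
\]

\subsection{A local estimate}\label{S3.1}

\begin{lemma}\label{L-local}
There are an absolute constant $D\ge2$ and a constant $C_p$ with the following property. Let $I=[-D,D]$, $\tau\in\{\frac12,\frac32,\dots\}$ and $\mu\ge0$. Suppose that $M(0)>0$ and
\begin{equation}\label{touch}
M(s)\le M(0)\,e^{\tau s}\min\{1,\,e^{D-\mu s^2/2}\}\quad\text{for }s\in I.
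\end{equation}
Then $\tau(1+\mu)^b\le C_p\sup_{s\in I}\|W(s,\cdot)\|_{L^p(0,\pi)}$.
\end{lemma}

\begin{proof}
Denote the supremum by $W_*$.

\textit{Step 1. Fourier expansion.}
Choose $\theta_0$ and a unit vector $\mathbf e$ such that $w=\langle v,\mathbf e\rangle$ satisfies $w(0,\theta_0)=M(0)$. Let $w_k(s)$ and $f_k(s)$, $k\ge1$, be the sine coefficients of $w$ and $\Delta w$. The boundary condition gives $w_k''-k^2w_k=f_k$. We also have
\begin{equation}\label{HY}
M(0)\le\sum_k|w_k(0)|,\qquad|w_k(s)|\le2M(s),\qquad\|(f_k(s))_k\|_{\ell^{p'}}\le CW_*M(s),
\end{equation}
the last by the Hausdorff--Young inequality, with $p'=p/(p-1)$.

\textit{Step 2. Fundamental solutions.}
Define
\[
K_k(s)=-\frac{e^{-k|s|}}{2k}\quad(k>\tau),\qquad K_k(s)=\mathbf 1_{s<0}\,\frac{\sinh(k|s|)}{k}\quad(k<\tau).
\]
In both cases $K_k''-k^2K_k$ is the Dirac mass at $0$, and
\begin{equation}\label{ker}
e^{\tau s}|K_k(s)|\le\frac4\tau e^{-|k-\tau||s|/2},\qquad e^{\tau s}|K_k'(s)|\le e^{-|k-\tau||s|/2}.
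\end{equation}
The second bound is immediate, and so is the first when $k\ge\tau/2$. When $k<\tau/2$, use $\sinh(k|s|)/k\le|s|e^{k|s|}$ and $|s|e^{-(\tau-k)|s|/2}\le4/\tau$. The numbers $|k-\tau|$ are half-integers, and each value occurs at most twice. Therefore
\begin{equation}\label{sum}
\sum_ke^{-p|k-\tau||s|/2}\le\sum_ke^{-|k-\tau||s|/2}\le\frac1{\sinh(|s|/4)} .
\end{equation}

\textit{Step 3. Summation.}
Let $\chi\in C_c^\infty(-D,D)$ equal $1$ on $[1-D,D-1]$, with $C^2$ norm bounded by an absolute constant. Testing $K_k''-k^2K_k$ against $\chi w_k$ and integrating by parts, we get
\[
w_k(0)=\int\chi K_kf_k\df s-\int(2\chi'K_k'+\chi''K_k)w_k\df s .
\]
Sum over $k$, using H\"older's inequality in the first term. By \eqref{touch}--\eqref{sum},
\[
M(0)\le CM(0)\left(\frac{e^DW_*}{\tau}\int_\R\frac{e^{-\mu s^2/2}\df s}{(\sinh(|s|/4))^{1/p}}+\frac1{\sinh((D-1)/4)}\right)
\]
with $C$ absolute. Fix $D$ so that the second term contributes at most $M(0)/2$. Since $p>1$, the integral is at most a constant depending on $p$ times $(1+\mu)^{-b}$. The lemma follows.
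\end{proof}

\subsection{A global estimate}\label{S3.2}

From now on $D$ is the constant of Lemma \ref{L-local}.

\begin{proposition}\label{P-strip}
For each $\gamma_0>0$ there are $q_0<1$ and $\Lambda_0$, depending only on $p$ and $\gamma_0$, with the following property. Let $\Lambda\ge\Lambda_0$, $L\ge D+1$ and $I=[1,L+1+D]$. Suppose that \eqref{ineq} holds with
\[
\|W(s,\cdot)\|_{L^p(0,\pi)}\le\Lambda s^{-1-\gamma_0}\quad\text{for }s\in I.
\]
Then, for every $\tau_0\ge0$,
\[
\max_{[1,L]}M\le e^{\Lambda^{q_0}+(\tau_0+2)L}\max_{[1,1+D]}M+e^{-\tau_0}\max_{[L+1,L+1+D]}M .
\]
\end{proposition}

\begin{proof}
We may assume $v\not\equiv0$. Fix $K>4^{1+\gamma_0}C_p$ and put
\[
\mu=(K\Lambda)^{1/(1+b)},\qquad\ell=\Lambda^{b/(4+4b)} .
\]
We take $\Lambda_0$ so large that $\ell\ge2D$. Define
\[
\tau(s)=\frac12+\Big\lceil\tau_0+K\Lambda(\ell+s)^{-1-\gamma_0}+\mu(3\ell-s)_+\Big\rceil,\qquad\phi(s)=-\int_1^s\tau(t)\df t .
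\]
Let $s_0$ be a maximum point of $e^\phi M$ on $I$. We claim that $s_0\notin[1+D,L+1]$.

Suppose the contrary. Since $\tau$ is nonincreasing, for $|s|\le D$ we have
\[
M(s_0+s)\le M(s_0)\exp\Big(\tau(s_0)s-\Big|\int_0^s|\tau(s_0+t)-\tau(s_0)|\df t\Big|\Big).
\]
If $s_0>\ell$, we apply Lemma \ref{L-local} with the parameters $\tau(s_0)$ and $0$. It gives
\[
K\Lambda(2s_0)^{-1-\gamma_0}\le\tau(s_0)\le C_p\Lambda(s_0/2)^{-1-\gamma_0},
\]
which contradicts the choice of $K$. If $s_0\le\ell$, then $\tau(s_0)\ge\mu$ and $|\tau(s_0+t)-\tau(s_0)|\ge\mu|t|-1$ for $|t|\le D$. Lemma \ref{L-local} now applies with the parameters $\tau(s_0)$ and $\mu$. It gives $K\Lambda=\mu^{1+b}\le C_p\Lambda$, again a contradiction. The claim is proved.

For $1\le s\le L$ we have $M(s)\le e^{\phi(s_0)-\phi(s)}M(s_0)$. If $s_0>L+1$, the exponent is at most $-\tau_0$. If $s_0<1+D$, it is at most
\[
-\phi(L)\le(\tau_0+2)L+\gamma_0^{-1}K\Lambda\ell^{-\gamma_0}+5\mu\ell^2 .
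\]
Each of the last two terms is a constant times a power of $\Lambda$ with exponent less than $1$. This proves the proposition.
\end{proof}

\section{Carleman estimate and observability}\label{S4}

We now prove \eqref{obs} under condition \eqref{sub}. Let $\lambda$ be large, and let $u\in E_\lambda$ be real with $\|u\|=1$, so that $\fa(u)\le\lambda$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\lambda\to\infty$, uniformly in $u$. Define
\[
\Lambda=\lambda\log^2\lambda,\qquad U=\big((2\lambda)^{-j}\cA^ju\big)_{j\ge0},\qquad v=y^{(\alpha+\beta)/4}U .
\]
The $j$th component of $U$ lies in $E_\lambda$ and has norm at most $2^{-j}$. By local elliptic regularity, $U$ is a smooth $\ell^2$-valued function on $\Omega\cup\Gamma$ that vanishes on $\Gamma$. Moreover $|u|\le|U|$ and $\|U\|\le2$.

The vector $\cA U$ is $2\lambda$ times a shift of $U$. Hence $|\cA U|\le2\lambda|U|$ at every point, and \eqref{liou} and \eqref{strip} give
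\begin{equation}\label{vec}
|\Delta_zv|\le y^{-\beta}(2\lambda+|c_0|y^{\alpha-2})|v|,\qquad|\Delta_\zeta v|\le\rho\,(2\lambda+|c_0|y^{\alpha-2})|v| .
\end{equation}
Norms of $u$ and $U$ are always taken with respect to $\mathrm dx\df y$.

\subsection{Carleman estimate}\label{S4.1}

In this subsection $\alpha<2$, so that $\kappa>0$. We treat two situations together: either $\cO=\{y<y_0\}$ and $\xi=Y$, or $\cO$ is a wide cap and $\xi=|z|$. In both, $\xi\ge Y$ and $|\nabla_z\xi|=1$.

\begin{lemma}\label{L-carl}
Let $\phi=\phi(Y)$ be smooth on $(0,\infty)$, with $\phi'\ge0$ and $\phi''\ge0$. Let $f$ be real and smooth on $\overline\cO$, and suppose that it vanishes on $\partial\cO$ and near $y=0$ and $y=y_0$. Then
\[
\int_\cO\big(4\phi'^2\phi''-\phi^{(4)}\big)e^{2\phi}f^2\df x\df Y\le\int_\cO e^{2\phi}(\Delta_zf)^2\df x\df Y .
\]
\end{lemma}

\begin{proof}
Put $g=e^\phi f$. Then $e^\phi\Delta_zf=P_1g+P_2g$, where
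\[
P_1g=\Delta_zg+\phi'^2g,\qquad P_2g=-2\phi'\partial_Yg-\phi''g .
\]
Let $\tilde\nu$ be the outward normal in the $z$-plane. Since $g=0$ on $\partial\cO$, integration by parts gives
\[
2\int_\cO P_1g\,P_2g=\int_\cO\Big(4\phi''(\partial_Yg)^2+\big(4\phi'^2\phi''-\phi^{(4)}\big)g^2\Big)-2\int_{\partial\cO}\phi'\,\tilde\nu_2\,(\partial_{\tilde\nu}g)^2 .
\]
By the choice of $y_0$, we have $\tilde\nu_2\le0$ on the part of $\partial\cO$ that meets the support of $g$. It remains to use $2P_1g\,P_2g\le(P_1g+P_2g)^2$.
\end{proof}

Set
\begin{equation}\label{scales}
a=\frac\beta\kappa<2,\qquad\delta=\Lambda^{-1/(2-\alpha)},\qquad\ve=\delta^\kappa=\Lambda^{-1/(2-a)} .
\end{equation}

\begin{lemma}\label{L-layer}
Fix $\sigma\in(1,2)$ with $3\sigma-4\ge-2a$. Let $4\ve\le R\le Y(y_0)/4$ and $N=(2R/\ve)^\sigma\log^2\Lambda$. Then, for large $\lambda$ and uniformly in $R$,
\[
\|u\|_{L^2(\cO\cap\{\xi<R\})}\le o(1)+e^N\|U\|_{L^2(\cO\cap\{R/2<\xi<3R\})}.
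\]
\end{lemma}

\begin{proof}
Let $B=\log^2\Lambda$, $t=Y/\ve$ and $\phi=Bt^\sigma$. Note that $\Lambda Y^{-a}=\ve^{-2}t^{-a}$. For $t\ge1$ and large $\lambda$,
\[
4\phi'^2\phi''-\phi^{(4)}\ge\ve^{-4}\big(4(\sigma-1)B^3t^{3\sigma-4}-CBt^{\sigma-4}\big)\ge(\sigma-1)B^3(\Lambda Y^{-a})^2 .
\]
For $Y\ge\ve/2$ we have $y\ge c\delta$, and so \eqref{vec} gives
\begin{equation}\label{potY}
|\Delta_zv|\le C\Lambda Y^{-a}|v| .
\end{equation}

Let $\chi_1$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi=\chi_1(Y/\ve)(1-\chi_1(\xi/R))$, and apply Lemma \ref{L-carl} to each component of $\chi v$. Since $B\to\infty$, the term $\chi\Delta_zv$ can be absorbed by \eqref{potY}. We obtain
\begin{equation}\label{comm}
\int_\cO e^{2\phi}(\Lambda Y^{-a})^2|\chi v|^2\df x\df Y\le\int_\cO e^{2\phi}\big|[\Delta_z,\chi]v\big|^2\df x\df Y .
\end{equation}

The commutator is supported in the union of two sets. The first is $\{\ve\le Y\le2\ve,\ \xi\le2R\}$, where $\phi\le2^\sigma B$. The second is $\{Y\ge\ve,\ R\le\xi\le2R\}$, where $\phi\le N$. By \eqref{potY} and Caccioppoli's inequality, the $H^1$ norm of $v$ on either set is at most $\Lambda^C$ times its $L^2$ norm on the $\ve/2$-neighborhood of that set in $\cO$. Restricting the left side of \eqref{comm} to $\{Y>3\ve,\ \xi<R\}$ and using \eqref{liou}, we get
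\[
e^{3^\sigma B}\|U\|_{L^2(\cO\cap\{Y>3\ve,\,\xi<R\})}\le\Lambda^C\Big(e^{2^\sigma B}+e^N\|U\|_{L^2(\cO\cap\{R/2<\xi<3R\})}\Big).
\]
Here $3^\sigma-2^\sigma\ge1$ and $\Lambda^Ce^{-B}=o(1)$.

Finally, $y\le C\delta$ on $\{Y\le3\ve\}$. Lemma \ref{L-hardy}(i) with $\ell=\delta\sqrt{\log\lambda}$ shows that the norm of $u$ on this set is $o(1)$.
\end{proof}

\subsection{Spectral inequality}\label{S4.2}

\begin{proposition}\label{P-reach}
Assume \eqref{sub}. There are $y_1>0$ and $q_1<1$, independent of $u$ and $\lambda$, such that $\|U\|_{L^2(y>y_1)}\ge\exp(-\lambda^{q_1})$ for all large $\lambda$.
\end{proposition}

\begin{proof}
Write $\cE=\|U\|_{L^2(y>y_1)}$, with $y_1<y_0$ to be chosen. It suffices to prove that
\begin{equation}\label{goal}
\|u\|_{L^2(\cO)}\le o(1)+\exp(\Lambda^q)\,\cE\quad\text{for some }q<1,
\end{equation}
either for $\cO=\{y<y_0\}$ or for each cap $\cO$. Indeed, $\|u\|=1$ and $\|u\|_{L^2(y\ge y_0)}\le\cE$.

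\textit{Step 1. The case $\alpha+\beta<2$.}
Here $a<1$. We apply Lemma \ref{L-layer} with $\xi=Y$, $R=Y(y_0)/4$ and $\sigma=(3-a)/2$, and choose $y_1$ with $Y(y_1)=R/2$. Then $N\le C\Lambda^{\sigma/(2-a)}\log^2\Lambda$ and $\sigma<2-a$. This gives \eqref{goal}.

\textit{Step 2. Application of the strip estimate.}
From now on $\alpha+\beta\ge2$, so that $m<\infty$. Choose $y_1$ such that $y>y_1$ on $\{s\le D+2\}$ in every cap. Fix a cap $\cO$ of order $n$. Sets defined by $s$ or $|z|$ will be subsets of $\cO$.

We define a length $L$, which tends to infinity with $\lambda$.
\begin{itemize}
\item If $\cO$ is narrow, then $2/n-\beta=\eta_n+d>0$. We define $L$ by $r(L)^{2/n-\beta}=1/\Lambda$.
\item If $\cO$ is wide, then $2-\alpha=\eta_n+\kappa-1/n>0$. With $\delta$ as in \eqref{scales}, we put $R=\delta^{1/n}$ and $L=\log(C_1/R)$. By Lemma \ref{L-map}(ii), the constant $C_1$ can be chosen so that $|z|<R/2$ for $s\ge L$.
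\end{itemize}
In both cases, Lemma \ref{L-map} gives
\begin{equation}\label{range}
y^{\alpha-2}\le C\Lambda,\qquad\Lambda^{-C}\le\rho\le\Lambda^C\qquad\text{for }1\le s\le L+D+2 .
\end{equation}
In the narrow case this uses $y\ge c\,r(L)$ and $2-\alpha=\eta_n-d\le2/n-\beta$. In the wide case it uses $Y\ge ce^{-n\kappa L}$, that is, $y\ge c\delta$.

By \eqref{vec}, we have $|\Delta_\zeta v|\le C\Lambda\rho|v|$ in this range. We apply the local $H^2$ estimate for the Dirichlet problem on the rectangles $\{\frac12<s<D+2\}$, where $\rho\asymp1$ and $y\asymp1$, and $\{L<s<L+D+2\}$. Together with the embedding $H^2\subset L^\infty$, \eqref{strip} and \eqref{range}, this yields
\[
\max_{[1,1+D]}M\le\Lambda^C\cE,\qquad\max_{[L+1,L+1+D]}M\le\Lambda^C .
\]
By Corollary \ref{C-rho}, Proposition \ref{P-strip} applies with $C\Lambda$ in place of $\Lambda$, and $\rho$ is integrable over $\{s>1\}$. Hence, for every $\tau_0\ge0$,
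\begin{equation}\label{upper}
\|U\|_{L^2(s<L)}\le\Lambda^C\Big(e^{C\Lambda^{q_0}+(\tau_0+2)L}\,\cE+e^{-\tau_0}\Big).
\end{equation}

\textit{Step 3. Narrow caps.}
Take $\tau_0=\log^2\Lambda$. Since $\rho\asymp1/\Lambda$ at $s=L$, Corollary \ref{C-rho} gives $L\le C\Lambda^{1/(1+\gamma_0)}$. On $\{s\ge L\}$ we have $y\le Cr(L)$, so Lemma \ref{L-hardy}(ii) gives $\|u\|^2_{L^2(s\ge L)}\le C\lambda/\Lambda=o(1)$. With \eqref{upper}, this proves \eqref{goal}.

\textit{Step 4. Wide caps.}
By \eqref{par},
\[
R/\ve=\delta^{1/n-\kappa}=\Lambda^{q_2},\qquad q_2=1-\frac{\eta_n}{2-\alpha}\in(0,1).
\]
Since $a\ge1$, every $\sigma\in(1,2)$ is admissible in Lemma \ref{L-layer}. Choose one with $\sigma q_2<1$. With $\xi=|z|$ and $N=2^\sigma\Lambda^{\sigma q_2}\log^2\Lambda$, that lemma and the inclusion $\{|z|>R/2\}\subset\{s<L\}$ give
\[
\|u\|_{L^2(\cO)}\le o(1)+2e^N\|U\|_{L^2(s<L)} .
\]
Now use \eqref{upper} with $\tau_0=2N$. Since $L\le C\log\Lambda$ and $\Lambda^Ce^{-N}=o(1)$, we obtain \eqref{goal}.
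\end{proof}

\begin{theorem}[Spectral inequality]\label{T-spec}
Let $\alpha+\beta<2+2/m$. There is $q\in(0,1)$, depending only on $\Omega,\alpha,\beta$, with the following property. For every measurable $\omega\subset\Omega$ of positive measure there is $C>0$ such that
\[
\|u\|\le Ce^{C\lambda^q}\|u\|_{L^2(\omega)}\quad\text{for all }\lambda\ge0\text{ and }u\in E_\lambda .
\]
\end{theorem}

\begin{proof}
The spaces $E_\lambda$ increase with $\lambda$ and are stable under conjugation. We may therefore assume that $\lambda$ is large, $u$ is real and $\|u\|=1$. We may also take $q_1\ge1/2$ in Proposition \ref{P-reach}. We estimate the first $J$ components of $U$ by Lemma \ref{L-bulk} and the others by $2^{-j}$. This gives
\[
\exp(-\lambda^{q_1})\le(2J+1)!\,e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}^\vartheta+2^{1-J}.
\]
For $J=\lceil2\lambda^{q_1}\rceil$, the last term is less than half of the left side. Hence $\|u\|_{L^2(\omega)}\ge\exp(-C\lambda^{q_1}\log\lambda)$, and any $q\in(q_1,1)$ will do.
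\end{proof}

\subsection{Observability inequality}\label{S4.3}

We use the Lebeau--Robbiano theorem in the following form \cite{Miller10}. If a nonnegative self-adjoint operator on $L^2(\Omega)$ satisfies the inequality of Theorem \ref{T-spec} with $q\in(0,1)$, then \eqref{obs} holds for $0<T\le1$ with $C_T\le C\exp(CT^{-q/(1-q)})$. Controllability for $T>1$ follows by extending the control by zero. We have proved the following result.

\begin{theorem}\label{T-pos}
Let $\alpha+\beta<2+2/m$, and let $\omega\subset\Omega$ be any measurable set of positive measure. Then \eqref{eq} is null controllable in every time $T>0$. For $T\le1$, inequality \eqref{obs} holds with $C_T\le C\exp(CT^{-q/(1-q)})$, where $q$ is given by Theorem \ref{T-spec}.
\end{theorem}

\section{Lack of observability}\label{S5}

We turn to the converse. Throughout this section we assume (H), and we place the analytic contact point of order $m$ at the origin. Jensen's inequality for the spectral measure gives
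\begin{equation}\label{jensen}
\|e^{-T\cA}u\|\ge e^{-T\fa(u)}\quad\text{for }u\in H^1_\Gamma(\Omega;A)\text{ with }\|u\|=1 .
\end{equation}
We therefore look for data of moderate energy whose evolution is very small on $\omega$.

\subsection{A complex distortion}\label{S5.1}

\begin{proposition}\label{P-dist}
Assume {\rm(H)}, $\alpha<2$ and $\kappa>1/m$. For every small $\delta>0$ there is $u_\delta\in C_c^\infty(\Omega)$ with $\|u_\delta\|=1$ and
\[
\fa(u_\delta)\le C\delta^{\alpha-2},\qquad\sup_{t>0}\|e^{-t\cA}u_\delta\|_{L^2(\omega)}\le C\exp\big(-c\,\delta^{1/m-\kappa}\big).
\]
\end{proposition}

\begin{proof}
Let $\ve=\delta^\kappa$. If $m<\infty$, let $R=\delta^{1/m}$. If $m=\infty$, let $R$ be a small fixed number. In both cases $R/\ve\asymp\delta^{1/m-\kappa}\to\infty$. All constants below are independent of $\delta$ and $t$.

\textit{Step 1. Flattening the boundary.}
Put $H=h^\kappa/\kappa$ and $Z=Y-H(x)$. If $m=\infty$, then $H=0$ near the origin. If $m<\infty$, then $H(x)=x^{m\kappa}k(x)$ for $x>0$, with $k$ analytic and $k(0)>0$. In that case $H$ is holomorphic in the complex $R/2$-neighborhood of $[R,5R]$, where
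\begin{equation}\label{Hb}
|H|\asymp\ve,\qquad|H'|\le C\ve/R,\qquad|H''|\le C\ve/R^2 .
\end{equation}
The box $\Pi=\{R<x<5R,\ 0<Z<2R\}$ lies in $\Omega\setminus\omega$. Its contributions to $\fa(f)$ and $\|f\|^2$ are
\begin{equation}\label{forms}
\int_\Pi y^{\frac{\alpha+\beta}2}\big(|\partial_xf-H'\partial_Zf|^2+|\partial_Zf|^2\big)\df x\df Z,\qquad\int_\Pi y^{\frac{\alpha-\beta}2}|f|^2\df x\df Z,
\end{equation}
where $y=(\kappa(Z+H(x)))^{1/\kappa}$.

\textit{Step 2. Distorted forms.}
Take $\chi_2\in C_c^\infty(1,5)$ equal to $1$ on $[2,4]$, and $\chi_3\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Put $\chi=\chi_2(x/R)\chi_3(Z/R)$. For small real $w$, define
\[
\Psi_w(x,Z)=(x+wR\chi(x,Z),\,Z)\quad\text{in }\Pi,
\]
and let $\Psi_w$ be the identity elsewhere in $\Omega$. It extends to a diffeomorphism of $\overline\Omega$ that preserves $\Gamma$. Set
\[
\fa_w(f,g)=\fa(f\circ\Psi_w^{-1},g\circ\Psi_w^{-1}),\qquad\fm_w(f,g)=(f\circ\Psi_w^{-1},g\circ\Psi_w^{-1}).
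\]
Change variables in \eqref{forms}. The coefficients of these forms are then built from the Jacobian matrix of $\Psi_w$, which is $I+O(|w|)$, from
\[
H'(x+wR\chi)=H'(x)+O(|w|),
\]
and from real powers of
\[
Z+H(x+wR\chi)=(Z+H(x))(1+O(|w|)).
\]
By \eqref{Hb}, these estimates also hold for small complex $w$, uniformly in $\delta$. Thus the forms extend holomorphically in $w$ to a fixed disc, and for $f,g\in H^1_\Gamma(\Omega;A)$,
\begin{equation}\label{pert}
|\fa_w(f,g)-\fa(f,g)|\le C|w|\sqrt{\fa(f)\fa(g)},\qquad|\fm_w(f,g)-(f,g)|\le C|w|\|f\|\|g\| .
\end{equation}

\textit{Step 3. Analytic continuation of solutions.}
Let $g\in L^2(\Omega)$ vanish outside $\omega$. For $\mu\ne0$ with $|\arg\mu|\le3\pi/4$, we have
\[
\big|\fa(f)+\mu\|f\|^2\big|\ge c\big(\fa(f)+|\mu|\|f\|^2\big).
\]
By \eqref{pert}, a bound of the same type holds for $\fa_w+\mu\fm_w$ when $|w|\le w_0$, with a fixed $w_0\in(0,1)$. By the Lax--Milgram theorem, the problem
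\[
\fa_w(f,\phi)+\mu\,\fm_w(f,\phi)=(g,\phi)\quad\text{for all }\phi\in H^1_\Gamma(\Omega;A)
\]
has a unique solution $f=f_{w,\mu}$. It is holomorphic in $w$, continuous in $\mu$, and satisfies $\|f_{w,\mu}\|\le C\|g\|/|\mu|$. For real $w$ we have $f_{w,\mu}=((\cA+\mu)^{-1}g)\circ\Psi_w$, because $g=0$ on $\Pi$.

Fix $t>0$ and integrate $(2\pi i)^{-1}e^{t\mu}f_{w,\mu}$ along the boundary of $\{|\arg\mu|<3\pi/4,\ |\mu|>1/t\}$, oriented upward. We obtain a holomorphic $L^2(\Omega)$-valued function $G_w$ such that
\begin{equation}\label{Gw}
\|G_w\|\le C\|g\|\quad\text{for }|w|<w_0,\qquad G_w=(e^{-t\cA}g)\circ\Psi_w\quad\text{for real }w .
\end{equation}

\textit{Step 4. Construction of the datum.}
Fix a real nonzero function $B\in C_c^\infty((0,1)\times(1,2))$. Let $N=\lfloor w_0R/(4\ve)\rfloor$ and define
\[
B_j=y^{\frac{\beta-\alpha}2}B\Big(\frac{x-3R}\ve-j,\frac Z\ve\Big),\qquad\tilde u=\sum_{j=0}^N(-1)^{N-j}\binom NjB_j .
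\]
The $B_j$ have disjoint supports, on which $\chi=1$, $Y\asymp\ve$ and $y\asymp\delta$. By \eqref{forms}, $\fa(B_j)\le C\delta^\beta\ve^{-2}\|B_j\|^2$. Since $\beta-2\kappa=\alpha-2$, it follows that
\[
\fa(\tilde u)\le C\delta^{\alpha-2}\|\tilde u\|^2,\qquad\|\tilde u\|\ge\|B_0\| .
\]

The function $J(w)=(G_w,B_0)$ is holomorphic and bounded by $C\|g\|\|B_0\|$ for $|w|<w_0$. By \eqref{forms} and \eqref{Gw}, we have $J(j\ve/R)=(e^{-t\cA}g,B_j)$. Hence $(e^{-t\cA}g,\tilde u)$ is the $N$th finite difference of $J$ at $0$ with step $\ve/R$. Cauchy's inequalities give
\[
|(g,e^{-t\cA}\tilde u)|\le\Big(\frac\ve R\Big)^N\max_{[0,w_0/4]}|J^{(N)}|\le C\Big(\frac{2N\ve}{w_0R}\Big)^N\|g\|\|B_0\|\le C2^{-N}\|g\|\|\tilde u\| .
\]
As $\tilde u$ depends on neither $g$ nor $t$, the function $u_\delta=\tilde u/\|\tilde u\|$ has the required properties.
\end{proof}

\subsection{The area criterion}\label{S5.2}

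\begin{theorem}\label{T-neg}
Assume {\rm(H)} and $\alpha+\beta\ge2+2/m$.

{\rm(i)} If $\alpha+\beta>2+2/m$ or $\alpha\ge2$, then \eqref{eq} is not null controllable in any time.

{\rm(ii)} If $\alpha+\beta=2+2/m$ and $\alpha<2$, there is $T_0>0$ such that \eqref{eq} is not null controllable in any time $T<T_0$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_m\le0$.

\textit{Step 1. The case $\alpha<2$.}
By \eqref{par}, $1/m-\kappa=\alpha-2+\eta<0$. If \eqref{obs} holds, Proposition \ref{P-dist} and \eqref{jensen} show that
\[
(c\,\delta^\eta-CT)\,\delta^{\alpha-2}
\]
is bounded above as $\delta\to0$. This is false for every $T$ if $\eta<0$, and for $T<c/C$ if $\eta=0$.

\textit{Step 2. The case $\alpha=2$, and the case $\alpha>2$, $\eta<0$.}
Let $u_\delta$ be a fixed bump function, rescaled to the rectangle $\{|x|<c\,\delta^{1/m},\ \delta<y<2\delta\}\subset\Omega$ and normalized in $L^2$. Then
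\[
\fa(u_\delta)\le C\big(\delta^{\alpha-2}+\delta^{\beta-2/m}\big)\le C\big(1+\delta^{2-\alpha-2\eta}\big).
\]
Let $d_\delta=\int_{2\delta}^{y_\omega}y^{-\alpha/2}\df y$. Then $d_\delta\to\infty$, and $d_\delta^2\asymp\delta^{2-\alpha}$ when $\alpha>2$. In both cases $\fa(u_\delta)=o(d_\delta^2)$.

The function $\phi(y)=\int_0^y\mathbf 1_{(2\delta,y_\omega)}(t)\,t^{-\alpha/2}\df t$ is Lipschitz and satisfies $A\nabla\phi\cdot\nabla\phi\le1$. The weighted energy estimate therefore gives $\|e^{k\phi}e^{-t\cA}u_\delta\|\le e^{k^2t}$ for $k>0$. With $k=d_\delta/(2T)$ we get
\[
\|e^{-t\cA}u_\delta\|_{L^2(\omega)}\le e^{-d_\delta^2/(4T)}\quad\text{for }0<t\le T.
\]
In view of \eqref{jensen}, inequality \eqref{obs} fails.

\textit{Step 3. The case $\alpha>2$, $\eta=0$: a pointwise consequence of observability.}
Now $m<\infty$, and $2/n-\beta\ge\alpha-2>0$ in every cap. By Lemma \ref{L-hardy}(ii) and Rellich's theorem, $\cA$ has compact resolvent. Its semigroup preserves positivity. Let $\lambda_1>0$ be the first eigenvalue and $\Phi_1>0$ a normalized eigenfunction. Put $G=(\cA+1)^{-1}\mathbf 1_{\{y>y_\omega/2\}}\ge0$.

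Suppose that \eqref{obs} holds for some $T$. Constants may now depend on $T$. Let $0\le u\in C_c^\infty(\{y<y_\omega/2\})$ and $\varphi=e^{-t\cA}u$. Extend $\varphi$ by zero outside $\Omega$ and for $t<0$. In the half-plane $y>y_\omega/2$ it is a nonnegative subsolution of a locally uniformly parabolic equation. The local $L^1$--$L^\infty$ estimate for subsolutions \cite[Chapter VI]{Lieberman} gives
\[
\sup_{\omega\times(0,T)}\varphi\le C\int_0^T\!\!\int_{y>y_\omega/2}\varphi\le Ce^T(u,G).
\]
On the other hand, $\|\varphi(T)\|\ge e^{-\lambda_1T}(u,\Phi_1)$. Hence \eqref{obs} implies $(u,\Phi_1)\le C(u,G)$ for all such $u$. That is,
\begin{equation}\label{dom}
\Phi_1\le CG\quad\text{on }\{y<y_\omega/2\}.
\end{equation}

\textit{Step 4. Inequality \eqref{dom} is false.}
The cap of order $m$ is narrow, with $d=\alpha-2>0$. Lemma \ref{L-map}(i) gives $\rho\asymp r^d\asymp1/s$. Define
\[
f(s)=\int_0^\pi y^{\frac{\alpha+\beta}4}\Phi_1\sin\theta\df\theta,\qquad g(s)=\int_0^\pi y^{\frac{\alpha+\beta}4}G\sin\theta\df\theta .
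\]
For large $s$ we have $\cA G=-G$, and $y^{\alpha-2}$ is small. Thus \eqref{strip} gives constants $s_1$ and $c_1>0$ such that
\[
f''\le f,\qquad g''\ge(1+c_1/s)\,g\qquad\text{for }s\ge s_1 .
\]

The function $e^{-s}(f'+f)$ is nonincreasing on $[s_1,\infty)$. If it were negative somewhere, we would have $(e^sf)'\le-ce^{2s}$ from that point on, contradicting $f>0$. So $e^sf$ is nondecreasing, and $f\ge ce^{-s}$.

The function $g$ is nonnegative and convex, and $\int_{s_1}^\infty s^{-1}g^2\df s\le C\|G\|^2$. Hence $g\to0$ at infinity. After increasing $s_1$, the function $k=s^{-c_1/3}e^{-s}$ satisfies $k''\le(1+c_1/s)k$ on $[s_1,\infty)$. The maximum principle gives $g\le Ck$. Therefore $g/f\to0$, which contradicts \eqref{dom}.
\end{proof}

\begin{theorem}[Area criterion]\label{T-area}
Let $\alpha,\beta\ge0$, let $\Omega$ and $\omega$ be as in Section \ref{S1}, and assume {\rm(H)}. The following statements are equivalent.
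\begin{enumerate}
\item[\rm(i)] Equation \eqref{eq} is null controllable in every time $T>0$.
\item[\rm(ii)] $\int_\Omega(\det A)^{-1/2}\df x\df y<\infty$.
\item[\rm(iii)] $\alpha+\beta<2+2/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{T-pos} and \ref{T-neg} show that (i) and (iii) are equivalent. For small $y$, the horizontal section of $\Omega$ at height $y$ has length comparable to $y^{1/m}$. This follows from \eqref{cap} if $m<\infty$, and from (H) if $m=\infty$. So (ii) holds if and only if $\int_0^1y^{\eta_m-1}\df y<\infty$, which is (iii).
\end{proof}

\begin{remark}
The proofs are unchanged if $H^1_\Gamma(\Omega;A)$ is replaced by the closure of $C_c^\infty(\Omega)$ in it. The results therefore also hold for the Dirichlet realization.
\end{remark}

\begin{remark}
Two questions remain open. We do not decide whether \eqref{eq} is null controllable in large time in case (ii) of Theorem \ref{T-neg}. We also do not know whether analyticity can be dropped from (H) when $m<\infty$ and $\alpha<2$. For $m<\infty$ and $\alpha\ge2$ it was not used.
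\end{remark}

\section{Appendix}\label{S6}

It remains to prove Lemmas \ref{L-map} and \ref{L-bulk}.

\begin{proof}[Proof of Lemma \ref{L-map}]
For $s\ge1$ we have $\dist(\zeta,\partial S)\asymp\sin\theta$. Koebe's theorem \cite[Chapter 1]{Pom} therefore gives
\begin{equation}\label{koebe}
\dist(z,\partial\cO)\asymp|F'(\zeta)|\sin\theta,\qquad z=F(\zeta),
\end{equation}
with distances taken in the $z$-plane.

(i) Let $r(s)$ be the value of $y$ at the boundary point $F(s)$. It decreases to $0$. On bounded ranges of $s\ge1$ the estimates follow from $F'\neq0$ and $\psi'>0$, so we may assume that $y$ is small.

Fix a point $z_*\in\cO$ of small height $y_*$, and let $w=y_*^{1/n}$. We have $w\le y_*^\kappa$ and $\partial_Y\log y=y^{-\kappa}$. So for a small fixed $c$, the height stays between $y_*/2$ and $2y_*$ when $|Y-Y(y_*)|<cw$. In this range the two lateral arcs $x=\psi(\pm y^{1/n})$ satisfy
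\[
\Big|\frac{\mathrm d^jx}{\mathrm dY^j}\Big|\le Cy_*^{1/n-j\kappa}\le Cw^{1-j},\qquad0\le j\le3 .
\]
After a dilation by $1/w$, this part of $\cO$ becomes the region between two graphs over an interval of fixed length. The graphs are bounded in $C^3$ and their separation is comparable to $1$, uniformly in $z_*$.

The function $\theta$ is harmonic there. It takes values in $(0,\pi)$, and equals $0$ on one graph and $\pi$ on the other. On the middle section, the boundary gradient estimate bounds $\theta$ and $\pi-\theta$ by a constant times the distances to the respective graphs. In particular, each of these two functions is at least $\pi/2$ at a point whose distance from the boundary is bounded below. Harnack's inequality and Hopf's lemma then give the reverse bounds. Undoing the dilation, we find
\[
\sin\theta(z_*)\asymp\dist(z_*,\partial\cO)/w .
\]
By \eqref{koebe}, $|F'|\asymp y^{1/n}$, and this extends to $\theta=0,\pi$ by continuity.

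It follows that $|\nabla_\zeta\log y|=y^{-\kappa}|F'|\le Cy^d\le C$. Hence $y\asymp r(s)$ and $\rho\asymp r^{2/n-\beta}$. Along the lateral arcs $\mathrm dx/\mathrm dY$ is bounded, so $|\partial_sY|\asymp|F'|$ there. This gives $-r'\asymp r^{1-\kappa+1/n}=r^{1+d}$.

(ii) Near $z=0$, the boundary of $\cO$ is the graph $Y=|x|^{n\kappa}k(x)$ with $k$ smooth and positive. Since $n\kappa>1$, its tangent is H\"older continuous. Write $F(\zeta)=F_0(e^{-\zeta})$, where $F_0$ maps a half-disc conformally onto $\cO$ and $F_0(0)=0$. By the Kellogg--Warschawski theorem, $F_0'$ extends continuously and without zeros to the open diameter. Hence $|z|\asymp|F'|\asymp e^{-s}$ for $s\ge1$.

Since $Y\ge\dist(z,\partial\cO)$, estimate \eqref{koebe} gives $Y\ge ce^{-s}\sin\theta$. Finally, $Y\ge c|x|^{n\kappa}$ in $\cO$. As $n\kappa>1$ and $Y$ is bounded, it follows that $Y\ge c|z|^{n\kappa}\ge ce^{-n\kappa s}$.
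\end{proof}

\begin{proof}[Proof of Lemma \ref{L-bulk}]
Consider the entire function
\[
G(t)=\sum_{j\ge0}\frac{t^{2j+1}}{(2j+1)!}\cA^ju .
\]
For $|t|\le5$, the norms of $G(t)$ and $G'(t)$ in $H^1_\Gamma(\Omega;A)$ are at most $e^{C\sqrt\lambda}$. For real $t$, $G$ solves $\partial_t^2G+\Div(A\nabla G)=0$ and vanishes on $\Gamma$. Its Cauchy data are $G(0)=0$ and $G'(0)=u$. Choose a disc $B$ with $|B\cap\omega|>0$ whose concentric double $2B$ is relatively compact in $\Omega$.

\textit{Step 1. From $\omega$ to $B$.}
The equation for $G$ is elliptic, with analytic coefficients, in $\R\times\Omega$. Interior analytic regularity gives $|\partial^{\mathbf k}u|\le e^{C\sqrt\lambda}C^{|\mathbf k|}|\mathbf k|!$ on $2B$ for all multi-indices $\mathbf k$. We use the following result \cite{Vessella,AEWZ}: if $|\partial^{\mathbf k}u|\le KC_0^{|\mathbf k|}|\mathbf k|!$ on $2B$ for all $\mathbf k$, and $E\subset B$ has positive measure, then
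\[
\|u\|_{L^\infty(B)}\le CK^{1-\vartheta_1}\|u\|_{L^1(E)}^{\vartheta_1},
\]
where $C$ and $\vartheta_1\in(0,1)$ depend only on $C_0$, $B$ and $|E|$. It follows that $\|u\|_{L^2(B)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}^{\vartheta_1}$.

\textit{Step 2. From $B$ to $\{y>y_1\}$.}
Choose $y_2>0$ so that $B$ and $\{y>y_1\}$ lie in one component of $\{y>2y_2\}$. On $\{y>y_2\}$ the equation is uniformly elliptic with smooth coefficients. The local interpolation inequalities of Lebeau and Robbiano \cite{LR} (see also \cite{LRL}) propagate smallness from Cauchy data, through the interior, and up to a smooth Dirichlet boundary. A finite chain of them gives $\vartheta_2\in(0,1)$ with
\[
\|G\|_{H^1((1,2)\times\{y>y_1\})}\le C\|G\|_{H^1((0,3)\times\{y>y_2\})}^{1-\vartheta_2}\|G'(0)\|_{L^2(B)}^{\vartheta_2}.
\]
Together with Step 1, this yields
\[
\sup_{1\le t\le2}\|G(t)\|_{L^2(y>y_1)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}^{\vartheta_1\vartheta_2}.
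\]

\textit{Step 3. Powers of $\cA$.}
Apply the two-constants theorem in $\{|t|<4\}\setminus[1,2]$ to the subharmonic function $\log\|G(t)\|_{L^2(y>y_1)}$. Since $\|u\|_{L^2(\omega)}\le1$, we obtain $\vartheta\in(0,1)$ such that
\[
\|G(t)\|_{L^2(y>y_1)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}^{\vartheta}\quad\text{for all complex $t$ with }|t|\le1 .
\]
Cauchy's inequality for $\cA^ju=G^{(2j+1)}(0)$ finishes the proof.
\end{proof}

\end{document}
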